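# Optimal step directions for the Burer–Dong hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal C$ be the cone of $n\times n$ completely positive matrices. Burer and Dong introduced a finite hierarchy of semidefinite relaxations of $\mathcal C$ that depends on one step direction for each face of the orthant. We determine how strong its last level can be when the directions are chosen before the instance is known. Strength is measured by the worst approximation ratio on the Motzkin–Straus formulation of the stability number. For every choice of directions, this ratio is at least $\exp(\Omega(\sqrt{\log n}))$. For the all-ones directions suggested by Burer and Dong, it is $\Omega(n^{1/10})$. A random perturbation of those directions lowers it to $\exp(O(\sqrt{\log n\log\log n}))$. The best possible ratio is therefore $\exp((\log n)^{1/2+o(1)})$. We also address a question of Burer and Dong: for large $n$, their hierarchy with the all-ones directions is incomparable with Parrilo's.

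**Keywords:** Completely positive cone, Relaxation, Semidefinite programming, Stability number, Approximation ratio

**Mathematics Subject Classification:** 90C20, 90C22, 90C27

## 1 Introduction

Let $G$ be a graph on $[n]:=\{1,\dots,n\}$ with adjacency matrix $A_G$ and stability number $\alpha(G)$. Put $M:=I+A_G$, and let $J$ be the all-ones matrix. The minimum of $x^TMx$ over the standard simplex is $1/\alpha(G)$ [11]. In conic form [4],

$$\alpha(G)=\max\{\langle J,X\rangle:\langle M,X\rangle\le 1,\ X\in\mathcal C\},\qquad \mathcal C:=\operatorname{cone}\{xx^T:x\ge0\}.\tag{1}$$

Burer and Dong [3] relax $\mathcal C$ by moving a point along a fixed direction until it reaches a facet, and then recursing. For each nonempty $S\subseteq[n]$, choose a nonzero $v_S$ in the face $\Re^S_+$ of nonnegative vectors supported in $S$. Let $\mathcal V$ be the collection of these *directions*. Put $\mathcal R_\emptyset:=\{0\}$ and

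$$\mathcal R_S:=\left\{\zeta v_Sv_S^T+v_Sz^T+zv_S^T+Z:\ \begin{pmatrix}\zeta&z^T\\ z&Z\end{pmatrix}\succeq0,\ z\in\Re^S_+,\ Z\in\sum_{i\in S}\mathcal R_{S\setminus\{i\}}\right\}.\tag{2}$$

The cone $\mathcal R:=\mathcal R_{[n]}$ is the last level of their hierarchy, and its description has about $n!$ semidefinite blocks. It contains $\mathcal C$ and lies inside each of their semidefinite levels $\mathcal D^{(t)}$ [3, Proposition 8].

Let $\beta(G;\mathcal V)$ be the supremum in (1) with $\mathcal R$ in place of $\mathcal C$. We study

$$\rho(\mathcal V):=\max_G\ \beta(G;\mathcal V)/\alpha(G),$$

where $G$ ranges over the graphs on $[n]$. A lower bound on $\rho(\mathcal V)$ applies to every level $\mathcal D^{(t)}$.

Section 2 reviews earlier work and shows that the last level is exact if $\mathcal V$ may depend on $G$. Sections 3 and 5 prove our main result, which concerns directions fixed in advance. There are constants $c,C>0$ such that, for large $n$,

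$$\exp\big(c\sqrt{\log n}\big)\ \le\ \inf_{\mathcal V}\rho(\mathcal V)\ \le\ \exp\big(C\sqrt{\log n\log\log n}\big).$$

Section 4 treats the *default* directions, where $v_S$ is the indicator vector of $S$, as in [3, Section 4.2]. An explicit graph shows that their ratio is $\Omega(n^{1/10})$. Thus the symmetric choice is far from optimal, although the nearly optimal directions of Section 5 agree with it entrywise within a factor of three after scaling. Section 4 also compares the hierarchy with Parrilo's [13], as proposed in [3, Section 6].

We remark that all of our ratios refer to formulation (1), that is, to standard quadratic programs with $0/1$ data. The lower bounds do not extend to the formulation with added equations $X_{ij}=0$ on the edges. The upper bound concerns only the last level, so it gives no efficient algorithm.

### 1.1 Notation and terminology

The all-ones vector is $e$, the unit vectors are $e_i$, and $1_S$ is the indicator vector of $S$. We abbreviate $x^{\otimes2}:=xx^T$ and $x\vee y:=xy^T+yx^T$. We often use

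$$x\vee y\succeq-\theta x^{\otimes2}-\theta^{-1}y^{\otimes2}\quad(\theta>0),\qquad \mathbb E\,x^{\otimes2}\succeq(\mathbb Ex)^{\otimes2}.$$

The *cost* of $X$ is $\langle M,X\rangle$. A *chain* is a sequence $[n]=S_n\supset\dots\supset S_1$ with $|S_t|=t$. We call $t$ the *time*, so time decreases along a chain. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2 Properties of the Last Level

### 2.1 Literature review

Level zero of the hierarchy is the doubly nonnegative cone. In (1) it gives Schrijver's strengthening of the Lovász number [4, 9, 14]. Feige [5] showed that the Lovász number can exceed $\alpha(G)$ by a factor $n^{1-o(1)}$.

Parrilo's cones $\mathcal K^{(0)}\subseteq\mathcal K^{(1)}\subseteq\cdots$ approximate the dual cone $\mathcal C^*$ from inside. De Klerk and Pasechnik [4] proved that $2M-J\in\mathcal K^{(1)}$ when $\alpha(G)\le2$. They conjectured that level $\alpha(G)-1$ is always exact for (1), and Baek and Vargas [1] recently proved this.

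For the Burer–Dong hierarchy, the evidence in [3] is favorable. With the default directions, the deepest level numerically closes the gap for the Horn and Hoffman–Pereira matrices. On the other hand, $\mathcal C$ is not a spectrahedral shadow for $n\ge5$ [2]. This shows that $\mathcal R\ne\mathcal C$, but gives no gap for (1). Size lower bounds for semidefinite formulations, such as [6, 8], do not reach programs as large as (2). We know of no earlier analysis of the approximation ratio of the last level.

### 2.2 Steps and certificates

By (2) and [3, Section 3], each $\mathcal R_S$ is a convex cone of doubly nonnegative matrices supported in $S\times S$. It contains $x^{\otimes2}$ for $x\in\Re^S_+$, and it contains $\mathcal R_T$ for $T\subseteq S$. Positive scaling of a direction does not change it.

Our lower bounds build matrices by the following *step*. If $T\subsetneq S$, $z\ge0$ and $\zeta>0$, then

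$$Z\in\mathcal R_T,\quad Z\succeq z^{\otimes2}/\zeta\quad\Longrightarrow\quad Z+v_S\vee z+\zeta v_S^{\otimes2}\in\mathcal R_S.\tag{3}$$

Our upper bounds use a certificate that is built along a chain without looking ahead.

**Lemma 1.** *Let $Q$ be symmetric. Suppose that each chain is assigned matrices $Q\succeq Q_n\succeq\dots\succeq Q_1$, where $Q_t$ depends only on $S_n,\dots,S_t$ and $(Q_tv_{S_t})_j\ge0$ for all $j\in S_t$. Then $Q\in\mathcal R^*$. In particular, if $Q=\lambda M-J$ with $\lambda\ge0$, then $\beta(G;\mathcal V)\le\lambda$.*

*Proof.* We show by induction on $t$ that $\langle Q_t,X\rangle\ge0$ for $X\in\mathcal R_{S_t}$. The terms of (2) that contain $v_{S_t}$ contribute nonnegatively by hypothesis. A summand $Z_i\in\mathcal R_{S_t\setminus\{i\}}$ vanishes if $t=1$. Otherwise continue the chain with $S_{t-1}=S_t\setminus\{i\}$. Since $Z_i\succeq0$, we get $\langle Q_t,Z_i\rangle\ge\langle Q_{t-1},Z_i\rangle\ge0$. Finally, use $Q\succeq Q_n$. □

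**Example 1.** Let each $v_S$ be the indicator vector of an inclusion-maximal stable set of $G[S]$. For $j\in S$ we have $(Mv_S)_j\ge1$ and $(Jv_S)_j\le\alpha(G)$. Lemma 1 with $Q_t=\alpha(G)M-J$ gives $\beta(G;\mathcal V)=\alpha(G)$. So even greedy directions are exact if they are chosen after the graph.

## 3 Arbitrary Directions

In this section $\mathcal V$ is arbitrary, scaled so that $\|v_S\|_1=1$. We amplify the gap of the 5-cycle by graph products, which is a classical idea [5, 9]. The difficulty is that (3) creates correlations only along the vectors $v_S$, which we do not control.

### 3.1 Averaged directions

Several consecutive directions can act as a single direction with small entries.

**Lemma 2.** *Let $K\ge1$ be an integer and $|S|>2K$. There are a set $T\subsetneq S$ with $|S\setminus T|\le2K$, a probability vector $d\in\Re^S_+$ with $\|d\|_\infty\le2/K$, and $W\in\mathcal C$ with $\langle J,W\rangle=1$, such that for all $z\ge0$ and $\zeta>0$,*

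$$Z\in\mathcal R_T,\quad Z\succeq z^{\otimes2}/\zeta\quad\Longrightarrow\quad Z+d\vee z+\zeta W\in\mathcal R_S.$$

*Proof.* Put $T_1:=S$. For $j=1,\dots,K$, obtain $T_{j+1}$ from $T_j$ by deleting every $i$ with $\sum_{l\le j}v_{T_l}(i)\ge1$. If there is no such $i$, delete the least element. Each rule deletes at most $K$ points in total, and no point accumulates weight above $2$. Put

$$T:=T_{K+1},\qquad d:=\frac1K\sum_{j\le K}v_{T_j},\qquad W:=\frac1K\sum_{j\le K}v_{T_j}^{\otimes2}.$$

Apply (3) at $T_K,\dots,T_1$ with the parameters $z/K$ and $\zeta/K$. Each step requires the current matrix to dominate $z^{\otimes2}/(K\zeta)$, and it adds a matrix that dominates $-z^{\otimes2}/(K\zeta)$. Hence all $K$ steps are allowed. □

We call the passage from $S$ to $T$ a *sweep*.

### 3.2 A lower bound

Give each $i\in[n]$ an independent uniform word in $\mathbb Z_5^h$. In the random graph $G_h$, two vertices are adjacent if their words are equal, or if the first letters at which they disagree differ by $\pm1$. A stable set uses at most two first letters, so $\alpha(G_h)\le2^h$ by induction.

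For a real vector $x$ supported in $S$, define

$$\phi_{G,S}(x):=\inf\{\langle M,X\rangle^{1/2}:X\in\mathcal R_S,\ X\succeq x^{\otimes2}\},\qquad \Phi_{h,S}(x):=\big(\mathbb E\,\phi_{G_h,S}(x)^2\big)^{1/2}.$$

Both are seminorms, because $(x+y)^{\otimes2}\preceq(1+\theta)x^{\otimes2}+(1+\theta^{-1})y^{\otimes2}$. Both are at most $\|x\|_1$, and neither increases when $S$ grows. Also, $\phi_{G,S}$ depends on $G$ only through $G[S]$.

**Proposition 1.** *Let $q\ge100$ be an integer. Put $N_h:=q^{14h}$, $c_0:=1$ and $c_h:=c_{h-1}/\sqrt{2.2}+8/\sqrt q$. Then, for all $h\ge0$, $S\subseteq[n]$ and $x\in\Re^S_+$,*

$$\Phi_{h,S}(x)\le c_h\|x\|_1+N_h\|x\|_\infty.$$

*Proof.* We use induction on $h$. The statement is trivial when $c_h\ge1$, so assume $h\ge1$ and $c_h<1$. It suffices to show that every set $U$ of size $N_h$ supports a nonzero $\bar m\ge0$ with

$$\Phi_{h,U}(\bar m)\le c_h\|\bar m\|_1.\tag{4}$$

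Indeed, while the support of $x$ contains such a set $U$, subtract the largest multiple of $\bar m$ that keeps $x$ nonnegative. The support shrinks each time, and the final remainder has $\ell_1$-norm at most $N_h\|x\|_\infty$.

Fix $U$ and put $K:=qN_{h-1}$. We construct a random vector $m$ and take $\bar m:=\mathbb Em$.

*The vector $m$.* Let $\kappa(i)$ be the first letter of the word of $i$. Independently of the words and of each other, choose uniform $\sigma\in\mathbb Z_5$ and $\xi_i\in[0,1]$ for $i\in U$. The *color* of $i$ is $\kappa(i)+\sigma$, represented in $\{1,\dots,5\}$. Let $A_u$ be the set of $i\in U$ whose color $a$ satisfies $a\le u$ and $\xi_i\le q^{a-12}$. Then $A_1\subseteq\dots\subseteq A_5$.

Start from $U$. For $u=5,\dots,1$, intersect the current set with $A_u$ and then perform $q$ sweeps. Stop if a sweep is impossible. All sweeps are possible on the event $E:=\{|A_1|>10qK\}$. Since $|A_1|$ is binomial with mean $q^2K/5\ge20qK$, Chebyshev's inequality gives $\Pr(E)\ge1-1/q$.

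Number the sweeps of stage $u$ backwards, as $(u,q),\dots,(u,1)$. Let sweep $(u,r)$ start at $S_{u,r}$ and produce $d_{u,r}$ and $W_{u,r}$. Outside $E$, reset all $d_{u,r}$ to zero. Put

$$m_u:=\frac1q\sum_rd_{u,r},\qquad m:=\frac15\sum_um_u.$$

Let $\delta_{u,r}$ be the mass of $d_{u,r}$ on points whose color is not $u$. The sweeps of stage $u$ are determined by $A_5,\dots,A_u$. Given these sets, a point of $A_u$ has color other than $u$ with probability at most $\sum_{a<u}q^{a-u}\le2/q$. Hence $\mathbb E\delta_{u,r}^2\le\mathbb E\delta_{u,r}\le2/q$.

On the points of color $u$, the graph $G_h$ coincides with the graph $G_{h-1}$ defined by the remaining letters. These letters are independent of $(\kappa,\sigma,\xi)$. Apply the induction hypothesis to the part of $d_{u,r}$ of color $u$, and bound the rest by its $\ell_1$-norm. This gives

$$\big(\mathbb E\,\phi_{G_h,S_{u,r}}(d_{u,r})^2\big)^{1/2}\le c_{h-1}+2/q+\sqrt{2/q}\le c_{h-1}+2/\sqrt q.\tag{5}$$

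*A matrix that dominates $m^{\otimes2}$.* Let $\Theta$ be the $5\times5$ matrix with unit diagonal, with $\Theta_{ab}=3/5$ when $a-b\equiv\pm2\pmod5$, and with zeros elsewhere. Its eigenvalues are $1+\frac65\cos(2\pi j/5)$. Hence $\Theta\succeq I/40$ and $\Theta\succeq\frac{11}{25}J$. Write

$$\Theta[x_1,\dots,x_u]:=\sum_{a,b\le u}\Theta_{ab}x_ax_b^T,\qquad y_u:=\sum_{a<u}\Theta_{au}m_a.$$

By Cauchy–Schwarz, $y_u^{\otimes2}\preceq\sum_{a<u}m_a^{\otimes2}$.

On $E$, take any $Y_{u,r}\in\mathcal R_{S_{u,r}}$ with $Y_{u,r}\succeq d_{u,r}^{\otimes2}$. Start from zero and, in lexicographic order of $(u,r)$, add the matrices

$$\frac1q\big(d_{u,r}\vee y_u+Y_{u,r}\big)+\frac{40}{q^2}W_{u,r}.$$

Just before $(u,r)$ is treated, the partial sum dominates

$$\Big(1-\frac{r-1}q\Big)\Theta[m_1,\dots,m_{u-1}]+\frac1q\sum_{s<r}\Theta[m_1,\dots,m_{u-1},d_{u,s}].$$

This follows by induction, because for $r=q+1$ the displayed matrix dominates $\Theta[m_1,\dots,m_u]$. The displayed matrix also dominates $y_u^{\otimes2}/40$. So Lemma 2 applies with $z=y_u/q$ and $\zeta=40/q^2$, and the next partial sum lies in $\mathcal R_{S_{u,r}}$. The total is a matrix $X\in\mathcal R_U$ with

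$$X\succeq\Theta[m_1,\dots,m_5]\succeq11\,m^{\otimes2}.$$

The terms containing $W_{u,r}$ cost at most $200/q$ in all. Points whose colors differ by $\pm2$ are nonadjacent. Hence $\mathbb E\,m_a^TMm_b\le4/q$ for such colors, and the cross terms have expected cost at most $24/q$. Optimizing the $Y_{u,r}$ and using (5), we obtain

$$\big(\mathbb E\,\phi_{G_h,U}(m)^2\big)^{1/2}\le\left(\frac{5(c_{h-1}+2/\sqrt q)^2+224/q}{11}\right)^{1/2}\le\frac{c_{h-1}}{\sqrt{2.2}}+\frac6{\sqrt q}.\tag{6}$$

*From $m$ to $\bar m$.* Let $f(\kappa):=\mathbb E_{\sigma,\xi}\,m$. By convexity, (6) also holds with $f$ in place of $m$. We show that $f$ is close to $\bar m$ by Fourier expansion in $\kappa\in\mathbb Z_5^U$.

Because of the shift $\sigma$, adding a constant to all the $\kappa(i)$ does not change $f$. So $\hat f_i(\chi)=0$ when $\chi$ has exactly one nonzero coordinate. For fixed $(\sigma,\xi)$, the vector $m$ depends only on the letters in $A:=\{i:\xi_i\le q^{-7}\}$. So $\hat m_i(\chi)=0$ unless $\chi$ is supported in $A$. If $\chi$ has at least two nonzero coordinates, this has probability at most $q^{-14}$, and Cauchy–Schwarz gives

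$$|\hat f_i(\chi)|^2\le q^{-14}\,\mathbb E_{\sigma,\xi}|\hat m_i(\chi)|^2.$$

By Parseval's identity and $\|m\|_2^2\le2/K$,

$$\mathbb E\|f-\bar m\|_1^2\le N_h\,\mathbb E\|f-\bar m\|_2^2\le N_hq^{-14}\cdot2/K=2/q.$$

Therefore $\Phi_{h,U}(\bar m)\le c_{h-1}/\sqrt{2.2}+7.5/\sqrt q\le c_h-1/q$. Since $\|\bar m\|_1=\Pr(E)\ge1-1/q$ and $c_h<1$, this proves (4). □

**Theorem 1.** *There is $c>0$ such that, for all large $n$, every collection $\mathcal V$ satisfies $\rho(\mathcal V)\ge\exp(c\sqrt{\log n})$.*

*Proof.* Put $q:=100\cdot3^h$, and take the largest $h$ with $q^{14h+1}\le n$. Then $h=\Omega(\sqrt{\log n})$. Since $c_h\le2.2^{-h/2}+25/\sqrt q$, Proposition 1 gives $\Phi_{h,[n]}(e/n)\le4\cdot2.2^{-h/2}$. Some outcome $G$ of $G_h$ satisfies the same bound for $\phi_{G,[n]}(e/n)$.

Every $X\succeq(e/n)^{\otimes2}$ has $\langle J,X\rangle\ge1$. Hence $\beta(G;\mathcal V)\ge2.2^h/16$, while $\alpha(G)\le2^h$. □

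## 4 The Default Directions

### 4.1 A polynomial gap

Fix an integer $a\ge2$ with $5a^{10}\le n$. Our graph has a vertex $(b,g,c,\nu)$ for each *layer* $b\in[a]$, *row* $g\in[2a^2]$, *column* $c\in[a]$ and *copy* $\nu\in[2a^6]$. Two distinct such vertices are adjacent exactly when

- they have the same layer, row and column; or
- they have the same layer, different rows and different columns; or
- they have different layers and the same row.

There remain at least $a^7$ *extra* vertices, and we make each of them adjacent to all other vertices.

Within a layer, a stable set uses at most one copy of each cell, and these cells lie in a single row or a single column. Different layers use disjoint sets of rows. Hence $\alpha(G)\le a\cdot a+2a^2=3a^2$.

**Theorem 2.** *If $v_S=1_S$ for all $S$, this graph has $\beta(G;\mathcal V)\ge a^3/10$. Consequently $\rho(\mathcal V)\ge\frac1{30}\lfloor(n/5)^{1/10}\rfloor$.*

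*Proof.* Fix a layer $b$ and a copy $\nu$. For a set $\Gamma$ of rows, define two vectors:

- $w(\Gamma)$ spreads the mass $(b-1)a$ uniformly over the vertices with layer below $b$ and row in $\Gamma$;
- $p(\Gamma)$ is the uniform probability vector on $\{b\}\times\Gamma\times[a]\times\{\nu\}$.

Let $0\le r\le a$, $s:=(b-1)a+r$ and $|\Gamma|=a^2+s$. Let $S(\Gamma)$ consist of the supports of these two vectors and the first $sa^5$ extra vertices. We prove by induction on $(b,r)$, for all $\nu$ and $\Gamma$, that some $X\in\mathcal R_{S(\Gamma)}$ satisfies

$$X\succeq\big(w(\Gamma)+rp(\Gamma)\big)^{\otimes2}+(2a^2-r^2)\,p(\Gamma)^{\otimes2},\qquad \langle M,X\rangle\le2b+8s/a.\tag{7}$$

*The case $r=0$.* If $b=1$, start from zero. Otherwise take the matrices for $(b-1,a)$ and average them over the copies. In both cases the result dominates $w(\Gamma)^{\otimes2}$. Add $2a\sum_cp_c^{\otimes2}$, where $p_c$ is the uniform probability vector on the stable set $\{b\}\times\Gamma\times\{c\}\times\{\nu\}$. This matrix dominates $2a^2p(\Gamma)^{\otimes2}$ and costs $2a^2/|\Gamma|\le2$.

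*From $r$ to $r+1$.* Let $|\Gamma|=a^2+s+1$, $g\in\Gamma$ and $\Gamma':=\Gamma\setminus\{g\}$. Let $X'$ satisfy (7) for $\Gamma'$. Put $w':=w(\Gamma')$, $p':=p(\Gamma')$ and $y:=p(\{g\})$. Then $y^TMy=1/a$ and $y^TMw'=0$. Expanding the squares gives

$$X'+w'\vee y+2y^{\otimes2}\succeq(w'+rp'+y)^{\otimes2}+(y-rp')^{\otimes2}+2(a^2-r^2)\,p'^{\otimes2}\succeq0.\tag{8}$$

We claim that some matrix in $\mathcal R_{S(\Gamma)}$ dominates the left side of (8) and costs at most $8/a$ more than $X'$. For $b=1$ we have $w'=0$, and the left side itself will do.

For $b>1$, put $K:=a^5$ and $T_0:=S(\Gamma')\cup\operatorname{supp}y$. Form $T_1\subset\dots\subset T_K\subseteq S(\Gamma)$ by adding extra vertices one at a time. The direction $1_{T_j}$ can be scaled to $w'+\epsilon_j$, where $\epsilon_j\ge0$ is supported outside $\operatorname{supp}w'$. The nonzero entries of $w'$ equal $1/(2a^6|\Gamma'|)\le1/(2a^8)$, and $\epsilon_j$ has at most $2a^3+a^7\le2a^7$ nonzero entries. So $\|\epsilon_j\|_1\le1/a$.

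Start from $X'+4y^{\otimes2}\in\mathcal R_{T_0}$. At each $T_j$, apply (3) with $z=y/K$ and $\zeta=1/K^2$, and then add $\epsilon_j^{\otimes2}/K$. After $j$ steps the matrix dominates

$$X'+(j/K)\,w'\vee y+3y^{\otimes2}\succeq y^{\otimes2},$$

where the last inequality follows from (8) and $X'\succeq0$ by convexity. So every step is allowed. Since $\|w'+\epsilon_j\|_1\le a^2$, the added cost is at most $4/a+2/a+1/a^2+a^4/K\le8/a$. This proves the claim.

Now average these matrices over $g\in\Gamma$. The mean of $w'$ is $w(\Gamma)$, and both $p'$ and $y$ have mean $p(\Gamma)$. Since $(r-1)^2+2(a^2-r^2)\ge2a^2-(r+1)^2$, inequality (8) yields (7) for $r+1$.

Finally, (7) with $b=r=a$ gives $X\in\mathcal R$ with $\langle J,X\rangle\ge a^4$ and $\langle M,X\rangle\le10a$. □

### 4.2 Comparison with Parrilo's hierarchy

Let $H:=2(I+A_{C_5})-J$ be the Horn matrix. Laurent and Vargas [7, Theorem 3.2 and Example 3.4] proved that, for $n\ge6$, the padded matrix $H\oplus0$ lies in none of the cones $\mathcal K^{(r)}$.

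**Corollary 1.** *(i) For large $n$ and every $\mathcal V$, we have $\mathcal K^{(1)}\not\subseteq\mathcal R^*$. (ii) For $n\ge6$ and the default directions, we have $\mathcal R^*\not\subseteq\bigcup_r\mathcal K^{(r)}$.*

*Proof.* (i) Proposition 1 with $h=1$ and $q=10^6$ gives $\Phi_{1,[n]}(e/n)<0.7$ for large $n$. So some graph has $\alpha(G)\le2<\beta(G;\mathcal V)$. Its matrix $2M-J$ lies in $\mathcal K^{(1)}$ by [4], but not in $\mathcal R^*$.

(ii) We show by induction on $S$ that $Q:=H\oplus0$ is nonnegative on $\mathcal R_S$. If $S\not\supseteq[5]$, this holds because $H$ is copositive and doubly nonnegative matrices of order four are completely positive [10]. If $S\supseteq[5]$, then $He=e$ gives $Q1_S\ge0$, and the claim follows from (2). □

## 5 Nearly Optimal Directions

To apply Lemma 1 to $\lambda M-J$, we must repair the rows of vertices that have few neighbors in $S_t$. A set $L$ of such vertices can be repaired by subtracting $(K1_L-\psi)^{\otimes2}$, where $K$ is large and $\psi$ correlates with the current direction. If we always take $\psi=e$, the terms $\psi^{\otimes2}$ accumulate.

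We therefore plant a separate random vector $\psi$ in the directions for each dyadic interval of time. As in the classical Rademacher–Menshov argument, each vertex then needs only logarithmically many repairs.

### 5.1 A random perturbation

Let $\ell:=\lceil\log_2n\rceil+1$ and $\bar n:=2^{\ell-1}$. Let $\mathcal I$ be the family of dyadic intervals $\{(j-1)2^s+1,\dots,j2^s\}\subseteq[\bar n]$. Each time lies in $\ell$ of them. Choose independent uniform $\psi_D\in\{\pm1\}^n$ for $D\in\mathcal I$, and put

$$v_S(i):=2\ell+\sum_{D\ni|S|}\psi_D(i)\in[\ell,3\ell]\qquad(i\in S).\tag{9}$$

Given a chain, write $v_t:=v_{S_t}$. We say that $D$ *errs at time $t$* if $t\ge\ell^7$ and

$$\big|\langle\psi_D,v_t\rangle-t\,1_{t\in D}\big|>t/(2\ell).$$

For powers of two $b\le k\le\bar n$, put

$$B:=2k/b,\qquad \mathcal F_t:=\{D\in\mathcal I:|D|\ge b,\ t\le\max D\le k\}.$$

Then $|\mathcal F_t|\le B$. Let $H_t$ be $\sum_{D\in\mathcal F_t}\psi_D^{\otimes2}$ with its diagonal replaced by zeros.

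**Lemma 3.** *With probability $1-o(1)$, the following hold for all chains and all $b,k$.*

*(i) At most $\ell^8$ intervals ever err.*

*(ii) For every $\tau\ge\ell^3$, at most $\ell^6B/\tau^2$ vertices $j$ have a time $t$ with $j\in S_t$ and $(H_tv_t)_j\ge\tau t$.*

*Proof.* Write $\psi(i):=(\psi_D(i))_D$. Let $f_1,\dots,f_n$ be fixed polynomials of degree at most two in uniform signs $(\xi_D)$, with $L^2$-norms at most $\sigma$. Bonami's inequality [12, Theorem 9.21] gives $\|f_s\|_{L^r}\le(r-1)\sigma$ for $r\ge2$. Hence $\mathbb E\exp(|f_s|/6\sigma)\le2$ and $\mathbb E\exp(\max_s|f_s|/6\sigma)\le2n$.

Fix $U\subseteq[n]$ and an integer $k'\ge1$. By independence, Markov's inequality and a union bound over $S$, with probability at least $1-n^{-10k'}$,

$$\sum_{i\in S}\max_s|f_s(\psi(i))|=O(\sigma k'\ell)\qquad\text{for all }S\subseteq U\text{ with }|S|\le k'.\tag{10}$$

Below, $k'\le\bar n$ is a power of two. For a chain, let $s(i)$ be the least $t$ with $i\in S_t$. At most $k'$ points have $s(i)\le k'$.

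(i) Let $k'\ge m:=\ell^7$. Fix distinct intervals $D_1,\dots,D_m$, times $t_r\in(k'/2,k']$ and signs $\epsilon_r$. Put

$$f_s(\xi):=\sum_{r:\,t_r\ge s}\epsilon_r\xi_{D_r}\Big(2\ell+\sum_{D\ni t_r,\ D\ne D_r}\xi_D\Big).$$

Each quadratic monomial occurs at most twice, so we may take $\sigma=O(\ell\sqrt m)$. There are at most $n^{3k'}$ choices of the data. By (10), with probability $1-o(1)$, all choices and all chains satisfy

$$\sum_r\epsilon_r\big(\langle\psi_{D_r},v_{t_r}\rangle-t_r1_{t_r\in D_r}\big)=\sum_{i:\,s(i)\le k'}f_{s(i)}(\psi(i))=O(\ell^2k'\sqrt m).$$

If each $D_r$ erred at $t_r$, suitable signs would make the left side exceed $mk'/(4\ell)$. This would force $m=O(\ell^6)$, which is false for large $n$. So fewer than $\ell^7$ intervals err in each of the at most $\ell$ ranges $(k'/2,k']$.

(ii) Fix $b$ and $k$. Consider a set $T$ of vertices, each marked with a time $t_j$. Define a vector $a(T)$ by

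$$a(T)_D:=\sum_{j\in T:\,D\in\mathcal F_{t_j}}\psi_D(j).$$

At most $B$ of its coordinates can be nonzero. They are independent, and each satisfies $\mathbb E\exp(a(T)_D^2/4|T|)\le\sqrt2$. Hence, with probability at least $1-n^{-10|T|}$,

$$\|a(T)\|_2^2\le40|T|(B+\ell|T|).\tag{11}$$

With probability $1-o(1)$, this holds for all marked sets and all $b,k$.

Now fix a marked set $T$ of size $m\le k'$ with times in $(k'/2,k']$. Condition on values of $\psi(j)$, $j\in T$, for which (11) holds for all subsets of $T$. Put $T_s:=\{j\in T:t_j\ge s\}$, $T_{s,D}:=\{j\in T_s:t_j\in D\}$ and

$$f_s(\xi):=2\ell\langle a(T_s),\xi\rangle+\sum_D\xi_D\langle a(T_{s,D}),\xi\rangle.$$

For every chain and every $i\notin T$,

$$f_{s(i)}(\psi(i))=\sum_{j\in T}(H_{t_j})_{ji}\,v_{t_j}(i).$$

Since $\sum_D|T_{s,D}|\le\ell m$, the mean of $f_s$ is at most $\ell m$ in absolute value. Its other Fourier coefficients are controlled by (11). So we may take $\sigma=O(\ell\sqrt{m(B+\ell m)})$.

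Apply (10) with $U=[n]\setminus T$, and take a union bound over $b,k,k'$ and the at most $(n^2+1)^{k'}$ marked sets. With probability $1-o(1)$, we always have

$$\sum_{j\in T}\sum_{i\in U'}(H_{t_j})_{ji}\,v_{t_j}(i)=O\big(\ell^2k'\sqrt{m(B+\ell m)}\big)\qquad\text{whenever }U'\cap T=\emptyset.\tag{12}$$

We remove the disjointness condition by the standard decoupling argument. Apply (12) to $T\setminus U'$ and $U'$ for a uniformly random $U'\subseteq[n]$, and average. Each pair $i\ne j$ is counted with probability $1/4$, and $H_t$ has zero diagonal. So the bound in (12) holds for $\sum_{j\in T}(H_{t_j}v_{t_j})_j$ as well.

Mark each vertex counted in (ii) with a witnessing time. Let $T$ consist of those marked in $(k'/2,k']$, so that $m=|T|\le k'$. The last sum is at least $m\tau k'/2$, and so $m\tau^2=O(\ell^4B+\ell^5m)$. For $\tau\ge\ell^3$ and large $n$, this gives $m=O(\ell^4B/\tau^2)$. Summing over $k'$ proves (ii). □

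### 5.2 A certificate

Let $n$ be large, and fix signs that satisfy Lemma 3. Let $G$ be any graph on $[n]$, and put $\alpha:=\alpha(G)$. Let $R\ge\ell^{22}$ be a power of two, and put $\Lambda:=\ell^{24}$. The next lemma handles a period in which $S_t$ shrinks by the factor $R$.

**Lemma 4.** *Let $k$ be a power of two with $\alpha R^2\le k\le\bar n$. Each chain can be assigned matrices $0\preceq P_n\preceq\dots\preceq P_1$, where $P_t$ depends only on $S_n,\dots,S_t$ and vanishes for $t>k$, such that for all $j\in S_t$,*

$$(P_tv_t)_j\le\Lambda\alpha R^2(Mv_t)_j+\begin{cases}-t&\text{if }k/R<t\le k,\\ \Lambda t&\text{if }t\le k/R.\end{cases}$$

*Proof.* Let $b$ be the largest power of two not exceeding $k/(\alpha R^2)$. Then $B\le4\alpha R^2$. Put $S_c:=[n]$ for $c>n$.

*Low vertices.* Let $c(j)$ be the largest positive multiple $c\le k$ of $b$ with $j\in S_c$ and $(M1_{S_c})_j\le2b$. Put $c(j):=0$ if there is none. Call $j$ *low* at time $t$ if $c(j)\ge t$.

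Each low vertex of $S_t$ has fewer than $2b$ neighbors in $S_t$. Choosing a stable set greedily shows that $S_t$ has at most $2b\alpha\le2k/R^2$ low vertices. If $t\le k$ and $j\in S_t$ is not low, comparison with $c=b\lceil t/b\rceil$ gives

$$(Mv_t)_j\ge b\ge t/B.\tag{13}$$

The binary expansion of $c(j)$ splits $\{1,\dots,c(j)\}$ into at most $\ell$ dyadic intervals of length at least $b$. Let $L_D$ be the set of vertices whose splitting uses $D$. For $D\in\mathcal F_t$, the set $L_D$ is determined by $S_n,\dots,S_t$, and its members are low at time $t$. Therefore

$$\mu:=\sum_{D\in\mathcal F_t}\langle1_{L_D},v_t\rangle\le3\ell^2t,\qquad\text{and}\qquad\mu\le6\ell^2t/R\quad\text{if }t>k/R.\tag{14}$$

*The matrices.* Let $\mathcal E_t$ be the set of $D\in\mathcal F_t$ that err at some time $t'\ge t$. Let $\mathcal X_t$ be the set of pairs $(i,\tau)$, with $\tau\in\{\ell^3,2\ell^3,4\ell^3,\dots\}$, such that $i\in S_{t'}$ and $(H_{t'}v_{t'})_i\ge\tau t'$ for some $t'\ge t$. With $K:=\ell^{10}$, put

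$$P_t:=\sum_{D\in\mathcal F_t}(K1_{L_D}-\psi_D)^{\otimes2}+\sum_{D\in\mathcal E_t}(K1_{L_D}-2e)^{\otimes2}+\frac1B\sum_{(i,\tau)\in\mathcal X_t}(Be_i-\tau e)^{\otimes2}.$$

The first sum repairs the low vertices, and the second covers intervals that err. The third offsets large entries of $H_tv_t$. All three index sets are determined at time $t$, grow as $t$ decreases, and are empty for $t>k$.

By Lemma 3(i), $|\mathcal E_t|\le\ell^8$. By Lemma 3(ii), each $\tau$ that occurs satisfies $\tau^2\le\ell^6B\le\ell^62^\ell$, so at most $\ell$ values occur. The same statement then gives $\sum_{\mathcal X_t}\tau^2\le\ell^7B$.

*The estimate.* Fix $t\le k$ and $j\in S_t$. Recall that $\ell t\le\|v_t\|_1\le3\ell t$, and put

$$\Delta:=\sum_{D\in\mathcal F_t:\,j\in L_D}\big(\langle\psi_D,v_t\rangle+2\|v_t\|_11_{D\in\mathcal E_t}\big).$$

The first two sums in $P_t$ contribute at most

$$3K^2\mu+(H_tv_t)_j+3\ell B+12\ell^9t-K\Delta$$

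to $(P_tv_t)_j$. The third contributes at most

$$3\ell^2B+3\ell^8t-\|v_t\|_1\sum_{\tau:\,(j,\tau)\in\mathcal X_t}\tau.$$

Either $(H_tv_t)_j<\ell^3t$, or some $(j,\tau)\in\mathcal X_t$ satisfies $(H_tv_t)_j<2\tau t\le\tau\|v_t\|_1$. In both cases,

$$(P_tv_t)_j\le3K^2\mu+6\ell^2B+16\ell^9t-K\Delta.\tag{15}$$

We always have $\Delta\ge-3\ell^2t$. So (14) and (15) give $(P_tv_t)_j\le6\ell^2B+\ell^{23}t$. Since $(Mv_t)_j\ge1$, this proves the case $t\le k/R$. Together with (13), it also proves the case $t>k/R$ when $j$ is not low.

Finally, let $t>k/R$ and let $j$ be low. Then $t>R\ge\ell^7$, so each summand of $\Delta$ is at least $t\,1_{t\in D}-t/(2\ell)$, whether or not $D\in\mathcal E_t$. There are at most $\ell$ summands, and exactly one has $t\in D$. Hence $\Delta\ge t/2$, and (14) and (15) give

$$(P_tv_t)_j\le6\ell^2B+\big(18+16\ell^9-\ell^{10}/2\big)t\le6\ell^2B-t\le\Lambda\alpha R^2(Mv_t)_j-t.\qquad\square$$

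**Theorem 3.** *With probability $1-o(1)$ as $n\to\infty$, the directions (9) satisfy $\rho(\mathcal V)\le\exp\big(O(\sqrt{\log n\log\log n})\big)$.*

*Proof.* Keep the setting above, and put $k_s:=\bar n/R^s$. Let $E\ge0$ be the least integer with $k_E<\alpha R^2$, so that $E\le\ell/\log_2R$. For $0\le s<E$, let $P_t^s$ be the matrices of Lemma 4 for $k=k_s$. Define

$$\gamma_s:=3\ell(1+\Lambda)^s=3\ell+\Lambda\sum_{s'<s}\gamma_{s'},\qquad\lambda:=2\gamma_E\alpha R^2,\qquad N_t:=J+\sum_{s<E}\gamma_sP^s_t.$$

Let $j\in S_t$. If $k_{s+1}<t\le k_s$ with $s<E$, then Lemma 4 gives

$$(N_tv_t)_j\le\gamma_E\alpha R^2(Mv_t)_j+\Big(3\ell+\Lambda\sum_{s'<s}\gamma_{s'}-\gamma_s\Big)t=\gamma_E\alpha R^2(Mv_t)_j.$$

If $t\le k_E<\alpha R^2$, it gives

$$(N_tv_t)_j\le\gamma_E\alpha R^2(Mv_t)_j+\gamma_Et\le\lambda(Mv_t)_j.$$

So Lemma 1 applies with $Q=\lambda M-J$ and $Q_t=\lambda M-N_t$. Since $G$ was arbitrary,

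$$\rho(\mathcal V)\le6\ell R^2(1+\ell^{24})^{\ell/\log_2R}.$$

Now take $\log_2R=\lceil\sqrt{\ell\log_2\ell}\rceil$, which satisfies $R\ge\ell^{22}$ for large $n$. □

Theorems 1 and 3 together give the main result.

**Corollary 2.** *Over all collections of directions chosen independently of the graph, the best approximation ratio of the last level on (1) is $\inf_{\mathcal V}\rho(\mathcal V)=\exp\big((\log n)^{1/2+o(1)}\big)$.*

## 6 Future Directions

The exponents in Theorems 1 and 3 differ by a factor of order $\sqrt{\log\log n}$, and we do not know whether either is sharp. We have not optimized the exponent $1/10$ in Theorem 2, and the true exponent for the default directions remains to be found.

The proof of Theorem 3 uses the stability number to fix the length of the shortest time intervals. It would be useful to extend it to all standard quadratic programs with nonnegative data, and to replace the random signs by explicit ones. The corresponding questions for the box, the other main case in [3], are not addressed here.

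## References

[1] J. Baek and L. F. Vargas. Sum-of-squares certificates for copositive matrices via recursive identities: the de Klerk–Pasechnik conjecture and Hoffman–Pereira matrices. arXiv:2609.01010, 2026.

[2] M. Bodirsky, M. Kummer, and A. Thom. Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312, 2022.

[3] S. Burer and H. Dong. Separation and relaxation for cones of quadratic forms. *Mathematical Programming*, 137:343–370, 2013. Statements are numbered as in the manuscript of April 28, 2011.

[4] E. de Klerk and D. V. Pasechnik. Approximation of the stability number of a graph via copositive programming. *SIAM Journal on Optimization*, 12(4):875–892, 2002.

[5] U. Feige. Randomized graph products, chromatic numbers, and the Lovász $\vartheta$-function. *Combinatorica*, 17:79–90, 1997.

[6] P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

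[7] M. Laurent and L. F. Vargas. Exactness of Parrilo's conic approximations for copositive matrices and associated low order bounds for the stability number of a graph. arXiv:2109.12876, 2021.

[8] J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *Proceedings of STOC*, pages 567–576, 2015.

[9] L. Lovász. On the Shannon capacity of a graph. *IEEE Transactions on Information Theory*, 25:1–7, 1979.

[10] J. E. Maxfield and H. Minc. On the matrix equation $X'X=A$. *Proceedings of the Edinburgh Mathematical Society (2)*, 13:125–129, 1962/1963.

[11] T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17:533–540, 1965.

[12] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[13] P. Parrilo. *Structured Semidefinite Programs and Semialgebraic Geometry Methods in Robustness and Optimization*. PhD thesis, California Institute of Technology, 2000.

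[14] A. Schrijver. A comparison of the Delsarte and Lovász bounds. *IEEE Transactions on Information Theory*, 25:425–429, 1979.
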